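# Optimal Series for Barron Functions Using Frozen ReLU Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a shallow network can converge when it is grown by adding neurons and no weight is ever changed. For Barron functions on the $d$-sphere, with ReLU neurons added one at a time, the exact order of the uniform error is $n^{-1/2-3/(2d)}$ if $d\ge3$ and $1/(n\log n)$ if $d\le 2$. The first rate equals that of full retraining. The second is polynomially slower than retraining, and adding neurons in pairs removes the loss. We also find the exact order for every integer power of the ReLU and every number of neurons per step.

## 1 Introduction

The theorem of Barron (1993) and its later refinements approximate a function $f$ by networks such as

$$f_n(x)=\sum_{i=1}^n a_i\, r(\theta_i\cdot x)^k,\qquad r(s)=\max\{s,0\}.$$

In these results the weights are chosen afresh, or at least rescaled, for each $n$. We study the case where they are frozen, so that the $f_n$ are the partial sums of one series. Stagewise boosting (Friedman, 2001) and matching pursuit work under this constraint. So does a network that is meant to be truncated to any width after training (Horváth et al., 2021). The question is how much accuracy the constraint costs.

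Without the constraint, the rate for the Barron class in dimension $d$ is $n^{-\beta}$, where

$$\beta=\frac12+\frac{2k+1}{2d}.$$

This holds in $L^2$ (Siegel and Xu, 2024) and in the supremum norm (Matoušek, 1996; Bach, 2017; Siegel, 2025). The orthogonal greedy algorithm attains the $L^2$ rate while keeping the $\theta_i$, but it refits every $a_i$ at every step (Siegel and Xu, 2022).

Much less is known for series. Matching pursuit has exponent $0.182\ldots$ (Sil'nichenko, 2004), which is sharp over general dictionaries (Klusowski and Siegel, 2023). Nelson and Temlyakov (2013) record the best rate of a greedy expansion as an open problem and obtain exponents above $2/7$. As we observe in Theorem 7, known Frank–Wolfe techniques give a series with exponent $1/2$. We know of no larger exponent for series on the Barron class, and of no lower bound that separates series from retrained networks.

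We determine the best rate of any series of ReLU$^k$ neurons. If $b$ neurons are added at each step, the exact order of the error after $n$ steps is

$$\omega(n)=\begin{cases} n^{-\beta} & \text{if } d+2b\ge 2k+3,\\ n^{-1-(b-1)/d} & \text{if } d+2b<2k+3 \text{ and } b\ge2,\\ 1/(n\ln (n+1)) & \text{if } d+2b<2k+3 \text{ and } b=1.\end{cases} \tag{1}$$

The upper bounds hold in the supremum norm (Theorems 1 and 4). The lower bound holds in $L^2$, with unrestricted weights, for every nontrivial target with a continuous weight density (Theorem 5). For the ordinary ReLU the orders are as follows.

| Dimension | Retrained | Frozen, $b=1$ | Frozen, $b\ge2$ |
|---|---|---|---|
| $d=1$ | $n^{-2}$ | $1/(n\log n)$ | $n^{-2}$ |
| $d=2$ | $n^{-5/4}$ | $1/(n\log n)$ | $n^{-5/4}$ |
| $d\ge3$ | $n^{-1/2-3/(2d)}$ | $n^{-1/2-3/(2d)}$ | $n^{-1/2-3/(2d)}$ |

Our starting point is the work of Ganesh, Bose and Rajagopalan (2025). They write each Schauder hat on $[0,1]$ as a second difference of ReLUs, and they point out that a series lets a wider network reuse a narrower one. The three neurons of a hat cancel except near their kinks, so a hat refines a network without disturbing it elsewhere. We expand a multivariate Barron function in such cancelling groups, adapted to the target. The error then has two sources: the hats not yet added, and the one hat under construction. These give the two exponents in (1).

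Several other ideas are borrowed. Sparsifying a network by partially coloring small groups of neurons is the method of Matoušek (1996) and Siegel (2025). We strengthen it to control every partial sum, and then run it backwards. Ordering vectors by means of discrepancy bounds is classical and was used for herding by Harvey and Samadi (2014).

The lower bound $n^{-\beta}$ uses the bump functions of cubature theory (Hesse, 2006); compare Bourgain, Lindenstrauss and Milman (1989) and Mao and Xu (2025). The other two lower bounds are specific to series. A related $1/n$ barrier is known for extensible quadrature with equal weights (Owen, 2016).

## 2 Preliminaries

Fix integers $d,k\ge1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$. We write $\|\cdot\|$ for the supremum norm on $\mathbb S$, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability measure. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $k$ unless stated otherwise.

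A *neuron* is a function $g_\theta(x)=r(\theta\cdot x)^k$ with $\theta\in\mathbb R^{d+1}$. For a signed measure $\mu$ with total variation $|\mu|$, put

$$F\mu=\int g_\theta\,d\mu(\theta).$$

The *Barron class*, also called the unit ball of the variation space, is

$$\mathcal B=\{F\mu:\ \mu \text{ is supported on } \mathbb S,\ |\mu|\le1\}.$$

A *$b$-series* is a series $\sum_j u_j$ in which each *block* $u_j$ is a linear combination of at most $b$ neurons. Zero blocks are allowed. Its partial sums are denoted by $f_n=u_1+\dots+u_n$.

Networks with biases on the unit ball of $\mathbb R^d$ are obtained by evaluating at $(x,1)$. By homogeneity, all our upper bounds hold there too, with an extra factor $2^{k/2}$.

The Schauder hat is

$$r(s)-2r(s-\tfrac12)+r(s-1).$$

It is localized because its knots are close together and the coefficients $1,-2,1$ annihilate affine functions of the knot. We take these two properties as a definition. Let $\mathcal P$ be the space of polynomials on $\mathbb R^{d+1}$ of degree at most $k$ in each variable, and set $t=\dim\mathcal P+2$. An *$(h,\tau)$-hat* is a signed measure $\xi$ on $\mathbb S$ such that

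- $\xi$ has at most $t$ atoms, and its support has diameter at most $h$;
- $|\xi|\le t\tau$;
- $\int p\,d\xi=0$ for all $p\in\mathcal P$.

## 3 Hat Series

In this section we prove the upper bound in the first two cases of (1).

**Theorem 1.** *Let $b\ge1$ and $\alpha=\min\{\beta,\,1+(b-1)/d\}$. Every $f\in\mathcal B$ has a $b$-series with*

$$\|f-f_n\|\lesssim n^{-\alpha}\qquad\text{for all } n\ge1.$$

*If $f=F\nu$, where $\nu$ has $N$ atoms on $\mathbb S$ and $|\nu|\le 1$, then the series reaches $f$ exactly after $O(N)$ blocks.*

We need two known results. Say that $x$ *splits* a subset of $\mathbb S$ if $\theta\cdot x>0$ for some of its points $\theta$ but not for all.

**Theorem 2** (Chazelle and Welzl, 1989; Haussler, 1995). *Any $N$ points of $\mathbb S$ can be ordered so that every $x$ splits at most $\kappa=CN^{1-1/d}$ consecutive pairs, where $C$ depends only on $d$.*

The theorem is usually stated for halfspaces of $\mathbb R^d$. To obtain this form, project the points radially onto the faces of a cube and concatenate the orders found on the faces. For $d=1$ one sorts the points. Repeated points are placed consecutively.

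**Theorem 3** (Lovett and Meka, 2015). *Let $v_i\in\mathbb R^m$ and $c_i\ge0$ be countably many vectors and numbers with $\sum_i e^{-c_i^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_i|\le c_i|v_i|$ for all $i$.*

The original statement has finitely many constraints, and coordinates within an arbitrary $\delta>0$ of $\pm1$. The form above follows by compactness.

The first lemma changes the weights of a network through a sequence of hats whose partial sums are all small.

**Lemma 1.** *There are constants $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, let $\theta_1,\dots,\theta_N\in\mathbb S$, and let $a_1,\dots,a_N\in[-\tau,\tau]$. Let $y\in(-1,1)^N$ and $z\in\mathbb R^N$. Then there is $y'\in[-1,1]^N$ such that*

1. *at least $cN$ coordinates of $y'$ equal $\pm1$, and $z\cdot y'=z\cdot y$;*
2. *$\sum_i(y_i'-y_i)a_i\delta_{\theta_i}=\xi_1+\dots+\xi_m$, where $m\le N$ and the $\xi_j$ are $(h,\tau)$-hats with $h\lesssim N^{-1/d}$;*
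3. *$\|F\xi_1+\dots+F\xi_q\|\lesssim\tau N^{1-\beta}$ for every $q\le m$.*

*Proof.* **The groups.** Order the points by Theorem 2. A uniformly random $x$ splits a pair with probability equal to its angle divided by $\pi$. Hence the distances between consecutive points sum to at most $\pi\kappa$.

Cut the order into $\lfloor N/t\rfloor\ge N/(2t)$ disjoint groups of $t$ consecutive points. At least half of these have diameter at most

$$h=4\pi t\kappa/N\asymp N^{-1/d}.$$

Call their index sets $I_1,\dots,I_m$, so that $m\ge N/(4t)$. Every $x$ splits at most $\kappa$ of these groups.

**The hats.** For each $j$, choose a nonzero $w^j\in\mathbb R^N$ supported on $I_j$ with

$$z\cdot w^j=0,\qquad \sum_i w^j_ia_i\,p(\theta_i)=0\quad\text{for all } p\in\mathcal P.$$

This is possible because there are $t-1$ equations in $t$ unknowns. Scale $w^j$ to be as large as possible subject to $y\pm w^j\in[-1,1]^N$. Choose its sign so that $y+w^j$ has a coordinate equal to $\pm1$. Since $|w_i^j|\le1$, the measure $\zeta_j=\sum_iw^j_ia_i\delta_{\theta_i}$ is an $(h,\tau)$-hat.

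Consider $V_j=F\zeta_j/(t\tau h^k)$ on the unit ball of $\mathbb R^{d+1}$. If $x$ does not split group $j$, then on that group $g_\theta(x)$ is either identically zero or the polynomial $(\theta\cdot x)^k$. In both cases $V_j(x)=0$. If $x$ splits the group, then $|\theta_i\cdot x|\le h$ for all $i\in I_j$.

It follows that $|V_j|\le1$ everywhere, and that $|\nabla V_j|\le k/h$ off the hyperplanes $\theta_i\cdot x=0$. So each $V_j$ is $(k/h)$-Lipschitz, and at each $x$ at most $\kappa$ of the $V_j$ are nonzero.

**The partial sums.** Let $T\subset\mathbb R^m$ be the set of vectors

$$v(x,q)=(V_1(x),\dots,V_q(x),0,\dots,0),\qquad x\in\mathbb S,\quad 0\le q\le m.$$

They have length at most $\sqrt\kappa$. We claim that for $0<\varepsilon\le1$, the set $T$ contains an $\varepsilon\sqrt\kappa$-net of size $O(N\varepsilon^{-d-2})$.

Take an $\varepsilon h/(4k)$-net of $\mathbb S$ with $O(N\varepsilon^{-d})$ points. Moving $x$ to this net changes at most $2\kappa$ coordinates, each by at most $\varepsilon/4$. It therefore moves $v(x,q)$ by at most $\varepsilon\sqrt\kappa/2$. Next, for fixed $x$ and $q<q'$,

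$$|v(x,q')-v(x,q)|^2=|v(x,q')|^2-|v(x,q)|^2.$$

Classify the indices $q$ by the integer part of $4|v(x,q)|^2/(\varepsilon^2\kappa)$. There are at most $1+4\varepsilon^{-2}$ classes, and vectors in the same class are within $\varepsilon\sqrt\kappa/2$ of each other. Keeping one vector from each class proves the claim.

**The signs.** Put $T_0=\{0\}$, and for $l\ge1$ let $T_l$ be the net for $\varepsilon=2^{-l}$. For each element of $T_l$, form its difference with a nearest element of $T_{l-1}$. This difference has length at most $2^{1-l}\sqrt\kappa$, and we assign it the threshold $Kl$. For a large enough constant $K$,

$$\sum_{l\ge1}|T_l|\,e^{-K^2l^2/16}\le \frac{N}{64t}\le\frac m{16}.$$

Let $\chi$ be given by Theorem 3. Summing along chains gives

$$|\chi\cdot v|\le\sum_{l\ge1}Kl\,2^{1-l}\sqrt\kappa=4K\sqrt\kappa$$

for every $v\in\bigcup_lT_l$, and hence for every $v\in T$. Replacing $\chi$ by $-\chi$ if necessary, we may assume that at least $m/4$ of its coordinates equal $1$.

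Set $y'=y+\sum_j\chi_jw^j$ and $\xi_j=\chi_j\zeta_j$. The groups are disjoint, so the first two conclusions hold with $c=1/(16t)$. The partial sums in the third have norm at most

$$4K\sqrt\kappa\; t\tau h^k\lesssim\tau N^{\frac12-\frac1{2d}-\frac kd}=\tau N^{1-\beta}.\qquad\square$$

A hat may have more than $b$ neurons. The second lemma breaks it into differences of order $b-1$, in the same way that a Schauder hat is the difference of two ramps.

**Lemma 2.** *Let $1\le b\le k+1$, and let $\xi$ be an $(h,\tau)$-hat with $h\lesssim1$. Then $F\xi$ is a sum of $O(1)$ blocks of at most $b$ neurons. Each block has norm $O(\tau h^{b-1})$, outer weights $O(\tau)$ and inner weights $O(1)$.*

*Proof.* For $b=1$, use the atoms of $\xi$. For $b\ge2$, enclose the support in an axis-parallel cube of side $h$. In each coordinate direction fix $b-1$ equally spaced nodes along the side. Their Lagrange polynomials have degree $b-2$ and are $O(1)$ on that side.

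For $\theta$ in the cube, let $L_i\delta_\theta$ be the measure obtained by moving the $i$th coordinate of $\theta$ to each of the nodes, with the Lagrange weights. Extend $L_i$ linearly. The measure $(I-L_i)\delta_\theta$ has at most $b$ atoms, which lie on a segment of length $h$. It has variation $O(1)$ and annihilates polynomials of degree at most $b-2$.

Since $b-2\le k-1$, the derivatives of $\theta\mapsto g_\theta(x)$ of order $b-2$ are Lipschitz on the cube, uniformly in $x\in\mathbb S$. Taylor's theorem gives

$$\|F(I-L_i)\delta_\theta\|\lesssim h^{b-1}.$$

The weights of $L_{d+1}\cdots L_1\xi$ are integrals against $\xi$ of products of Lagrange polynomials. These products lie in $\mathcal P$, so all the weights vanish. Therefore

$$\xi=\sum_{i=1}^{d+1}(I-L_i)L_{i-1}\cdots L_1\xi .$$

Each $L_{i-1}\cdots L_1\xi$ has $O(1)$ atoms in the cube and variation $O(\tau)$. Each of these atoms contributes one block. $\square$

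*Proof of Theorem 1.* Since $\beta\le1+k/d$, we may assume $b\le k+1$. First let $f=F\nu_0$, where $\nu_0$ is finitely supported and $|\nu_0|\le1$.

Suppose that $\nu_l$ has been constructed and has $M_l\ge2N_0$ atoms. Its $\lfloor M_l/2\rfloor$ lightest atoms have weights $|a_i|\le2/M_l$. Apply Lemma 1 to them with $y=0$ and $z_i=|a_i|$. Because $y=0$, the vector $-y'$ satisfies the same conclusions as $y'$. We may therefore assume that a constant fraction of the coordinates of $y'$ equal $-1$.

Define $\nu_{l+1}$ by replacing each of these $a_i$ with $(1+y_i')a_i$. The variation is unchanged because $z\cdot y'=0$. Moreover, for a constant $c'>0$,

$$M_{l+1}\le(1-c')M_l,\qquad \|F\nu_l-F\nu_{l+1}\|\lesssim M_l^{-\beta}. \tag{2}$$

The process stops at some $\nu_L$ with fewer than $2N_0$ atoms.

We now reverse it. Begin the series with the atoms of $\nu_L$, during which the error is at most $2$. Then, for $l=L-1,\dots,0$, append the hats that make up $\nu_l-\nu_{l+1}$. Take them in the order of Lemma 1 and split each by Lemma 2. Call this stage $l$.

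If block $n$ belongs to stage $l$, then $n\lesssim M_l$ by (2). The remainder $f-f_n$ consists of the later stages, the untouched hats of stage $l$, and $O(1)$ blocks of the current hat. The untouched hats form a difference of two partial sums from Lemma 1. Hence

$$\|f-f_n\|\lesssim\sum_{i<l}M_i^{-\beta}+M_l^{-\beta}+M_l^{-1-(b-1)/d}\lesssim M_l^{-\alpha}\lesssim n^{-\alpha}.$$

The series reaches $f$ after $O(M_0)$ blocks, and we continue it with zero blocks.

A general $f\in\mathcal B$ is a uniform limit of such networks. All the blocks constructed above have at most $b$ neurons and uniformly bounded weights. Along a diagonal subsequence, the weights of the $j$th block converge for every $j$. For each fixed $n$, the error bound passes to the limit. $\square$

*Remark.* Stopping (2) as soon as at most $n$ atoms remain recovers the theorem of Siegel (2025). For every $f\in\mathcal B$ and $n\ge1$, there is a measure $\nu$ with

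$$\text{at most } n\text{ atoms},\qquad|\nu|\le1,\qquad\|f-F\nu\|\lesssim n^{-\beta}. \tag{3}$$

## 4 Single-Neuron Series

When $b=1$ and $d<2k+1$, that is, when $\beta>1$, Theorem 1 gives the rate $1/n$. Its construction can move a constant amount of weight each time the width doubles. Moving less weight gains a logarithm.

**Theorem 4.** *If $d<2k+1$, every $f\in\mathcal B$ has a $1$-series with*

$$\|f-f_n\|\lesssim\frac1{n\ln(n+1)}\qquad\text{for all } n\ge1.$$

The proof uses the following rearrangement lemma, in which a neuron may be divided into several terms.

**Lemma 3.** *Suppose $\beta\ne1$. Let $D=F\nu$, where $\nu$ has at most $M$ atoms on $\mathbb S$ and $|\nu|\le A$. Then $D$ is an ordered sum of $O(M)$ multiples of neurons, in which every partial sum is within $O(AM^{-\min\{1,\beta\}})$ of $\lambda D$ for some $\lambda\in[0,1]$.*

*Proof.* Put $\tau=A/M$. By dividing large weights, write $D$ as a list of at most $2M$ terms $a_ig_{\theta_i}$ with $|a_i|\le\tau$. Set $m_*=\max\{16,N_0^2\}$ and

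$$\eta(m)=\begin{cases}m^{1-\beta}&\text{if }\beta<1,\\ m^{(1-\beta)/2}&\text{if }\beta>1.\end{cases}$$

We first show how to halve a list of at most $m$ terms, where $m>m_*$. Start from $y=0$. While more than $\sqrt m$ coordinates satisfy $|y_i|<1$, apply Lemma 1 to those coordinates with $z=(1,\dots,1)$. Their number decreases geometrically, so the final $y$ satisfies

$$\sum_iy_i=0,\qquad\Big\|\sum_iy_ia_ig_{\theta_i}\Big\|\lesssim\tau\eta(m).$$

Form two lists with weights $(1+y_i)a_i/2$ and $(1-y_i)a_i/2$, and discard zero terms. Together they have the same sum as the original list. The sum of each is within $O(\tau\eta(m))$ of half the original sum.

Since $\sum_i y_i=0$, at most $m/2$ coordinates equal $1$, and at most $m/2$ equal $-1$. Each new list therefore has at most $m/2+\sqrt m$ terms.

Now halve recursively. Put $m_0=2M$ and $m_{i+1}=m_i/2+\sqrt{m_i}$, and stop at the first depth $J$ with $m_J\le m_*$. For $i<J$ we have $m_{i+1}\le3m_i/4$. So the total number of terms at depth $J$ is at most

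$$2^Jm_J=2M\prod_{i<J}\big(1+2m_i^{-1/2}\big)\lesssim M.$$

Let $e_i$ be the largest distance between $2^{-i}D$ and the sum of a list at depth $i$. Then $e_0=0$ and $e_{i+1}\le e_i/2+O(\tau\eta(m_i))$. Consequently

$$\sum_{i\le J} e_i\lesssim\tau\sum_{i<J}\eta(m_i).$$

Concatenate the lists at depth $J$ from left to right. A partial sum consists of at most one complete list from each depth $1,\dots,J$, together with at most $m_*$ further terms. It is therefore within

$$O\Big(\tau+\tau\sum_{i<J}\eta(m_i)\Big)$$

of some $\lambda D$ with $\lambda\in[0,1]$. This bound is $O(\tau)$ if $\beta>1$, and $O(\tau M^{1-\beta})$ if $\beta<1$. $\square$

*Proof of Theorem 4.* Let $P_i$ be the network given by (3) with $n=2^i$. Fix $\sigma\in(1/\beta,1)$. In the manner of de la Vallée Poussin, let $Q_l$ be the average of the $P_i$ over the integers $\sigma l\le i\le l$. Since $\beta\sigma>1$,

$$\|f-Q_l\|\lesssim2^{-\beta\sigma l}\lesssim2^{-l}/l.$$

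The averaging window has at least $(1-\sigma)l$ indices, and consecutive windows differ in at most two indices. Thus $Q_{l+1}-Q_l$ is represented by a measure with at most $2^{l+2}$ atoms and variation $O(1/l)$.

This difference has norm $O(2^{-l}/l)$. By Lemma 3, it is a sum of $O(2^l)$ multiples of neurons whose partial sums all have norm $O(2^{-l}/l)$.

Begin with the neurons of $Q_1$ and append these sums for $l=1,2,\dots$ If term $n$ occurs in stage $l$, then $n\lesssim2^l$, and

$$\|f-f_n\|\lesssim\frac{2^{-l}}l\lesssim\frac1{n\ln(n+1)}.\qquad\square$$

## 5 Lower Bounds

We now show that none of the orders in (1) can be improved, even for a single smooth target. Constants in this section may also depend on $b$ and $f$.

**Theorem 5.** *Let $f=\int_{\mathbb S} g_\theta\,\rho(\theta)\,d\theta$ with $\rho$ continuous. Suppose that $f$ is not the restriction of a homogeneous polynomial of degree $k$. Then every $b$-series satisfies*

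$$\limsup_{n\to\infty}\frac{\|f-f_n\|_2}{\omega(n)}>0.$$

We use the following consequence of the Funk–Hecke formula (Bach, 2017, Appendices C and D). The operator that sends $\phi$ to the function $\theta\mapsto\langle\phi,g_\theta\rangle$ multiplies spherical harmonics of degree $j$ by a number $\lambda_j$. Whenever $j-k$ is odd,

$$|\lambda_j|\asymp(1+j)^{-\beta d}.$$

In particular, a small nonzero harmonic of degree $k+1$ lies in $\mathcal B$ and satisfies the hypothesis of the theorem.

Call a smooth function $\psi$ on $\mathbb S$ *admissible* if $\psi(-\theta)=(-1)^{k+1}\psi(\theta)$. Dividing its harmonic components by the $\lambda_j$ gives a function $\phi_\psi$ with

$$\langle\phi_\psi,g_\theta\rangle=\psi(\theta)\quad(\theta\in\mathbb S),\qquad\|\phi_\psi\|_2\lesssim\|\psi\|_{H^{\beta d}}. \tag{4}$$

The next lemma says that a block of $b$ neurons can detect at most $b-1$ derivatives of $\psi$, however large its weights are.

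**Lemma 4.** *Let $b\le k$. For every admissible $\psi$ and every block $u$ of at most $b$ neurons,*

$$|\langle\phi_\psi,u\rangle|\lesssim\|\psi\|_{C^{b-1}}\|u\|_2.$$

*Proof.* By homogeneity, write $u=\sum_{i\le b}a_ig_{\theta_i}$ with $\theta_i\in\mathbb S$. Extend $\psi$ by $\psi(s\theta)=s^{k+1}\psi(\theta)$ for all real $s\ne0$. Admissibility makes this consistent.

Since $b$ sufficiently thin bands cannot cover $\mathbb S$, there is a unit vector $e$ with $|e\cdot\theta_i|\gtrsim1$ for all $i$. The points $y_i=\theta_i/(e\cdot\theta_i)$ lie in a disc of bounded radius in the hyperplane $e\cdot y=1$.

On this hyperplane, take the Kergin interpolant of $\psi$ at $y_1,\dots,y_b$, in the form given by Micchelli (1980):

$$q(y)=\sum_{j=0}^{b-1}\int_{\Delta_j}D^j\psi\Big(\sum_{i=1}^{j+1}s_iy_i\Big)[y-y_1,\dots,y-y_j]\,ds.$$

Here $\Delta_j$ is the standard simplex, with volume $1/j!$. The polynomial $q$ has degree at most $b-1$ and agrees with $\psi$ at each $y_i$. The formula shows that its coefficients are $O(\|\psi\|_{C^{b-1}})$.

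Put $p(y)=(e\cdot y)^{k+1}q\big(y/(e\cdot y)\big)$. This is a homogeneous polynomial of degree $k+1$, so it is admissible. It obeys the same coefficient bound, and $p(\theta_i)=\psi(\theta_i)$ for all $i$. By (4),

$$|\langle\phi_\psi,u\rangle|=\Big|\sum_ia_ip(\theta_i)\Big|=|\langle\phi_p,u\rangle|\lesssim\|\psi\|_{C^{b-1}}\|u\|_2.\qquad\square$$

*Proof of Theorem 5.* Put $E_n=\|f-f_n\|_2$ and

$$\tilde\rho(\theta)=\rho(\theta)+(-1)^{k+1}\rho(-\theta).$$

We have the identity $g_\theta(x)+(-1)^kg_{-\theta}(x)=(\theta\cdot x)^k$. If $\tilde\rho$ vanished everywhere, this identity would make $f$ a homogeneous polynomial of degree $k$. So there is a cap on which $\tilde\rho$ has constant sign and is bounded away from zero.

Fix $n$. The first $n$ blocks use at most $bn$ directions $\theta_i\in\mathbb S$. Our cap contains $3bn$ disjoint caps of radius $\asymp n^{-1/d}$. At least $bn$ of these contain none of the points $\pm\theta_i$. Let $\psi_0$ be a sum of rescaled smooth nonnegative bumps of height one, supported on $bn$ such caps. Put

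$$\psi(\theta)=\psi_0(\theta)+(-1)^{k+1}\psi_0(-\theta).$$

Then $\psi$ is admissible and vanishes at every $\theta_i$. For each fixed $j$ we have $\|\psi\|_{C^j}\lesssim n^{j/d}$, so interpolation of Sobolev norms gives $\|\psi\|_{H^{\beta d}}\lesssim n^\beta$. Now (4) yields

$$\langle\phi_\psi,f_n\rangle=0,\qquad|\langle\phi_\psi,f\rangle|=\Big|\int\psi_0\tilde\rho\Big|\gtrsim1,\qquad\|\phi_\psi\|_2\lesssim n^\beta.$$

Hence $E_n\gtrsim n^{-\beta}$, which settles the first case of (1).

In the other two cases $b\le k$. For $m>n$, write

$$f-f_n=\sum_{n<j\le m}u_j+(f-f_m).$$

Pair this identity with $\phi_\psi$. Since $\|u_j\|_2\le E_{j-1}+E_j$, Lemma 4 gives

$$1\lesssim n^{(b-1)/d}\sum_{j=n}^mE_j+n^\beta E_m. \tag{5}$$

Suppose that $E_j=o(\omega(j))$. If $b\ge2$, let $m\to\infty$. The right side of (5) becomes $n^{(b-1)/d}\cdot o(n^{-(b-1)/d})$, a contradiction.

If $b=1$, take $m=\lceil n^\beta\rceil$. The sum $\sum_{j=n}^m1/(j\ln(j+1))$ stays bounded, and $n^\beta E_m\to0$. The right side of (5) again tends to zero, a contradiction. $\square$

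*Remarks.* The logarithmic barrier also holds for networks with biases on the ball, in the supremum norm. Let $f$ be any $C^{k+1}$ function that is not a polynomial of degree at most $k$. Restrict it to a segment, parametrized by $[-1,1]$, on which its derivative of order $k+1$ does not vanish. Let $\psi$ be a sum of $n$ disjoint bumps of height one and width $\asymp1/n$ in $[-\frac12,\frac12]$, avoiding the first $n$ knots. Put $\phi=\psi^{(k+1)}$.

Integration by parts gives $|\int\phi f|\gtrsim1$, and $\int|\phi|\lesssim n^{k+1}$. A term of the series is either constant on the segment or equals $u(s)=a\,r(\pm(s-s_0))^k$. In the second case,

$$\Big|\int\phi u\Big|=k!\,|a\psi(s_0)|\lesssim\sup|u|.$$

Thus (5) holds with $b=1$ and with $k+1$ in place of $\beta$, and the same contradiction follows.

For example, the Schauder series of $x^2$ on $[0,1]$ has error $O(n^{-2})$ after $n$ hats. No series of single ReLUs for the same function has error $o(1/(n\log n))$. The grouping of neurons into hats therefore cannot be dropped without changing the rate.

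## 6 Applications

Lemma 3 also applies to targets outside the Barron class. For Hölder functions in high dimension it gives the rate $n^{-s/d}$, which Yang and Zhou (2024) obtained for retrained networks.

**Theorem 6.** *Let $d>2k+1$ and $0<s<\beta d$. Every function with Hölder $C^s$ norm at most one on the unit ball of $\mathbb R^d$ has a $1$-series of neurons with biases whose uniform error is $O(n^{-s/d})$. The constant depends on $d$, $k$ and $s$.*

*Proof.* Yang and Zhou (2024) prove that for every $A\ge1$ there is a measure $\mu$ on $\mathbb S$ with $|\mu|\le A$ and

$$\sup_{|x|\le1}|f(x)-F\mu(x,1)|\lesssim A^{-s/(\beta d-s)}.$$

Take $A=A_l=2^{l(\beta-s/d)}$ and apply (3) to $F\mu/A_l$. This gives a network $P_l$ with at most $2^l$ neurons, variation at most $A_l$, and error $O(2^{-ls/d})$ on the ball.

Since $\beta<1$, Lemma 3 writes $P_{l+1}-P_l$ as a sum of $O(2^l)$ terms. On the ball, its partial sums are

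$$O(2^{-ls/d}+A_l2^{-\beta l})=O(2^{-ls/d}).$$

Begin with $P_1$ and concatenate these sums. $\square$

Finally, we record what is possible for an arbitrary dictionary. The algorithm is the pairwise Frank–Wolfe method (see Lacoste-Julien and Jaggi, 2015), with the dyadic step sizes of Garber and Meshi (2016). Our only addition is to read its iterates as a series.

**Theorem 7.** *Let $\mathcal D$ be a subset of the unit ball of a real Hilbert space $H$. Every $f$ in its closed convex hull has a series of multiples of elements of $\mathcal D$ with $\|f-f_n\|_H\le10/\sqrt n$.*

*Proof.* Start from any $G_1\in\mathcal D$. Put $R_m=f-G_m$ and $\gamma_m=2^{-\lfloor\log_2m\rfloor}$, so that $1/m\le\gamma_m\le2/m$.

Choose $g_m^+\in\mathcal D$ to maximize $\langle R_m,g\rangle$ to within $\gamma_m$. Choose $g_m^-$ to minimize it among the elements that have positive weight in $G_m$. Set

$$G_{m+1}=G_m+\gamma_mg_m^+-\gamma_mg_m^-.$$

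By induction, all weights of $G_m$ are integer multiples of $\gamma_m$, so every iterate is a convex combination. It follows that

$$\langle R_m,g_m^+-g_m^-\rangle\ge\langle R_m,f\rangle-\gamma_m-\langle R_m,G_m\rangle=\|R_m\|_H^2-\gamma_m.$$

Expanding the square gives

$$\|R_{m+1}\|_H^2\le(1-2\gamma_m)\|R_m\|_H^2+6\gamma_m^2.$$

The bound $\|R_m\|_H^2\le24/m$ is trivial for $m\le2$, and this recursion gives it for all $m$.

The series $G_1+\gamma_1g_1^+-\gamma_1g_1^-+\cdots$ has $f_{2m-1}=G_m$ and $f_{2m}=G_m+\gamma_mg_m^+$. For $n\in\{2m-1,2m\}$ its error is at most $\sqrt{24/m}+2/m\le10/\sqrt n$. $\square$

The exponent $1/2$ is optimal in this generality. If $\mathcal D$ is an orthonormal basis, the average of $2n$ of its elements is at distance at least $1/(2\sqrt n)$ from every $n$-term combination.

## 7 Conclusion

We found the exact order of approximation of Barron functions on the sphere by ReLU$^k$ networks grown with frozen weights, for every dimension and block size (Theorems 1, 4 and 5). Freezing leaves the order unchanged exactly when $d+2b\ge2k+3$. We also obtained series for Hölder functions (Theorem 6) and for general dictionaries (Theorem 7).

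Theorem 7 answers the question of Nelson and Temlyakov with exponent $1/2$, provided that an expansion may also subtract its least correlated earlier element. If every element must instead maximize the correlation with the current residual, their question remains open. It would also be interesting to know whether a simple greedy rule attains the orders in (1).

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* 18(19), 2017.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
- J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.
- B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
- J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 2001.
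- A. Ganesh, B. Bose and A. Rajagopalan. Schauder bases for $C[0,1]$ using ReLU, Softplus and two sigmoidal functions. *Trans. Mach. Learn. Res.*, 2025.
- D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NeurIPS*, 2016.
- N. Harvey and S. Samadi. Near-optimal herding. *COLT*, 2014.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
- K. Hesse. A lower bound for the worst-case cubature error on spheres of arbitrary dimension. *Numer. Math.* 103, 2006.
- S. Horváth et al. FjORD: fair and accurate federated learning under heterogeneous targets with ordered dropout. *NeurIPS*, 2021.
- J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.
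- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
- T. Mao and J. Xu. Sharp lower bounds for linearized ReLU$^k$ approximation on the sphere. arXiv:2510.04060, 2025.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.
- C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10, 1980.
- J. L. Nelson and V. N. Temlyakov. Greedy expansions in Hilbert spaces. *Proc. Steklov Inst. Math.* 280, 2013.
- A. B. Owen. A constraint on extensible quadrature rules. *Numer. Math.* 132, 2016.
- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.* 62, 2025.
- J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory* 68, 2022.
- J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 2024.
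- A. V. Sil'nichenko. Rate of convergence of greedy algorithms. *Math. Notes* 76, 2004.
- Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*, 2024.
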